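\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\D}{\mathcal{D}}

\title{Estimating a function of the gamma scale parameter with a guaranteed variance bound and a second-order optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a function $g(\beta)$ of the scale of a gamma population with known shape $\alpha$, requiring the mean squared error, and hence the variance, to be at most $b$ for every $\beta$. Let $n^*$ be the sample size that the delta method prescribes when $\beta$ is known. For a class of functions containing all powers, one sequential rule meets the requirement with at most $n^*+C$ observations on average, where $C$ depends on neither $\beta$ nor $b$. For a general continuously differentiable $g$, the requirement can be met if and only if $|g(\beta)|\le\beta^Ae^{A/\beta}$ for some $A$. If moreover $g\in C^3$ and $g'$ does not vanish, we determine all continuous second-order terms that the expected sample size can have, and those that no procedure can improve. The gamma mean, variance, rate and survival probability serve as illustrations. For the first three, the optimal excess over $n^*$ is $7/\alpha$, $41/(2\alpha)$ and $1/\alpha$, respectively.
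\end{abstract}

\section{Introduction}

Lifetimes, waiting times and claim sizes are often described by a gamma distribution, and the quantity to be reported is typically a mean, a rate or a survival probability. The precision of its estimate depends on the unknown scale $\beta$. When that precision is specified in advance, the data must therefore determine the sample size.

For $\beta$ itself the problem has a long history. Birnbaum and Healy (1960) obtained a prescribed variance by two-stage sampling. Bounded risk estimation was studied further by Mukhopadhyay and Pepe (2006) in the exponential case, and by Mahmoudi and Roughani (2015) and Mahmoudi et al.\ (2019) in the gamma case. Under squared error plus sampling cost, second-order expansions were derived by Woodroofe (1977) and Isogai and Uno (1995). Uno et al.\ (2004) treated functions of an exponential scale under that loss.

Our starting point is the work of Hu, Alanazi and Wang (2023) on a strictly monotone $g\in C^2$ with $|g''|$ bounded by a finite sum of powers. With $n^*(\beta)=\{\beta g'(\beta)\}^2/(\alpha b)$ and the maximum likelihood estimator (MLE) $\hat\beta_n$, they stop at
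\begin{equation}\label{HAW}
N=\inf\{n\ge m:\ n\ge n^*(\hat\beta_n)\}.
\end{equation}
Their Theorems 2.1 and 2.2 state that $\E[N/n^*]\to1$ and $\V[g(\hat\beta_N)]=b+O(b^{3/2})$ as $b\to0$, and they ask whether the condition on $g$ can be weakened. These statements do not guarantee $\V\le b$ for any given $b$. The second also needs further hypotheses, as Proposition \ref{counter} below shows.

Second-order optimality has been studied in related formulations. Woodroofe (1985) and Tahir (1989) bounded the local minimax regret for estimating a mean with a sampling cost. Okamoto et al.\ (1991) developed the higher-order theory of bias-corrected sequential estimators, and the function $c_0$ below is a term of the kind that occurs in their variance expansion. These works do not impose a risk bound over the whole parameter space. For a normal mean, Simons (1968) showed that a bounded number of extra observations makes a fixed-width interval exactly valid. Our first theorem is in this spirit, in a model where the stopping time and the estimator are dependent.

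In this paper we require the mean squared error to be at most $b$ for all $\beta$, and prove the following.
\begin{enumerate}
\item[(i)] For a class of functions containing all powers, one rule meets this requirement and has $|\E N-n^*-c|\le C(1+n^*)^{-1/5}$ for all $\beta$ and all $b$, where $c$ is explicit and bounded (Theorem \ref{uniform}).
\item[(ii)] For $g\in C^1$, a simple growth condition is necessary and sufficient for the problem to be solvable, and it suffices for first-order efficiency (Theorem \ref{exist}).
\item[(iii)] For $g\in C^3$ with $g'\ne0$ and this growth, we find all attainable continuous limits of $\E N-n^*$. The lower bound covers every stopping rule and every estimator (Theorems \ref{lower} and \ref{char}).
\end{enumerate}
To our knowledge, an exact risk bound together with the optimal second-order term is new even for the exponential mean.

Section \ref{Proc} contains the procedures, the theorems and their proofs. Section \ref{Illu} works out the four illustrations considered by Hu et al.\ (2023), and Section \ref{Conc} concludes.

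\section{Preliminaries, sequential procedures, and optimality}\label{Proc}

Let $X_1,X_2,\dots$ be independent with density $x^{\alpha-1}e^{-x/\beta}/\{\Gamma(\alpha)\beta^\alpha\}$, $x>0$, where $\alpha$ is known. A \emph{procedure} $(N,T)$ consists of an almost surely finite stopping time $N\ge1$ and an estimator $T$ based on $X_1,\dots,X_N$. Randomization is allowed. The procedure is \emph{$b$-accurate} if
\[
R_\beta:=\E_\beta\{T-g(\beta)\}^2\le b\quad\text{for every }\beta>0.
\]
This implies $\V_\beta[T]\le b$, and it rules out trivial solutions such as a constant $T$.

Put $S_n=\sum_{i\le n}X_i$, $\hat\beta_n=S_n/(n\alpha)$ and $U_n=S_n/\beta-n\alpha$. The steps of the random walk $U_n$ have a law free of $\beta$, with first three moments $0,\alpha,2\alpha$. With $H(r)=r-1-\log r$, Chernoff's inequality gives
\begin{equation}\label{chern}
\Pr\{H(\hat\beta_n/\beta)\ge t\}\le2e^{-n\alpha t},\qquad t\ge0.
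\end{equation}
Write $\D f(\beta)=\beta f'(\beta)$ and, whenever they are defined,
\[
a=\D g,\qquad v=\frac{a^2}{\alpha},\qquad n^*=\frac vb,\qquad p=\frac{\beta g''}{g'},\qquad q=\frac{\beta^2g'''}{g'}.
\]
Then $\D a=(1+p)a$, $\D p=p+q-p^2$, and
\[
\rho_0:=\frac{\beta v'}{v}=2+2p,\qquad\sigma_0:=\frac{\beta^2v''}{2v}=1+4p+p^2+q.
\]
For $u\in C^1(0,\infty)$ and $\theta=au$, define
\begin{equation}\label{cu}
c_0=\frac{(4+3p)^2}{2\alpha},\qquad
c_u=c_0+v\Big(u^2+\frac{2u'}{g'}\Big)=c_0+\frac{\theta^2+2\D\theta-2(1+p)\theta}{\alpha}.
\end{equation}
We shall see that $c_u$ is the least number of observations beyond $n^*$ needed by an estimator with bias $bu+o(b)$.

\subsection{A procedure with uniformly bounded excess}

Let $\xi$ be the $\mathrm{Beta}(\alpha,\alpha)$ distribution function evaluated at $X_1/S_2$. It is uniform on $(0,1)$ and independent of $(S_n)_{n\ge2}$. Given $m\ge2$ and functions $h>0$, $d$ and $w$, the procedure $\mathcal P(m,h,d,w)$ is
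\begin{equation}\label{rule}
\begin{split}
M&=\inf\{n\ge m:\ n+\sqrt n\ge h(\hat\beta_n)\},\\
N&=\max\{M,\lfloor h(\hat\beta_M)+d(\hat\beta_M)+\xi\rfloor\},\qquad
T=g(\hat\beta_N)+\frac{a(\hat\beta_N)w(\hat\beta_N)}{\alpha N}.
\end{split}
\end{equation}
Stopping early and finishing with one batch is an idea of Hall (1983). Together with the rounding by $\xi$, it removes the overshoot from the analysis. The next lemma is a moment expansion of the type studied by Aras and Woodroofe (1993), with the uniform remainder that we need.

\begin{lemma}\label{expand}
Let $g\in C^3$ with $g'\ne0$, $h\in C^2$ and $w\in C^1$. Put $\rho=\beta h'/h$ and $\sigma=\beta^2h''/(2h)$. Suppose that $p,q,\rho,\sigma,w,\D w,d$ are bounded in absolute value by $B\ge1$. Suppose also that $q,\sigma,\D w,d$ change by at most $\omega(t)$ when $\log\beta$ changes by at most $t$. There is an $m_0=m_0(\alpha,B)$ such that, whenever $m\ge m_0$ and $h(\beta)\ge4m$, the procedure \eqref{rule} satisfies
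\begin{align}
\E N&=h+d+(\sigma-\rho^2)/\alpha+O(\varepsilon),\label{EN}\\
\E T-g&=\frac{a}{\alpha h}\{w-\rho+p/2+O(\varepsilon)\},\label{bias}\\
R_\beta&=\frac{v}{h^2}\{2h-\E N+\Psi/\alpha+O(\varepsilon)\},\label{risk}
\end{align}
and $\E(T-g)^6=O(a^6h^{-3})$. Here all functions are evaluated at $\beta$, $\varepsilon=h^{-1/5}+\omega(h^{-1/5})$, the implied constants depend only on $\alpha$ and $B$, and
\[
\Psi=7\rho^2-4\rho-4\sigma+p(2-6\rho)+\tfrac34p^2+q+w^2+2\D w+(2+3p-4\rho)w.
\]
\end{lemma}

\begin{proof}
We may assume that $\omega\le2B$ and, since $h\ge4m_0$, that $h$ is large. Put
\[
\nu=\alpha h,\qquad y_n=\frac{\hat\beta_n}{\beta}-1=\frac{U_n}{n\alpha},\qquad\Delta_n=\frac nh-1,\qquad Z=\frac{U_{\lfloor h\rfloor}}{\sqrt\nu}.
\]
The inequalities of Doob and Marcinkiewicz--Zygmund give
\begin{equation}\label{max}
\big\|\max_{i\le n}|U_i|\big\|_k\le C_k\sqrt n,\qquad k\ge2.
\end{equation}

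\emph{Step 1: a negligible event.} By \eqref{chern} there is a $\kappa=\kappa(\alpha,B)>0$ such that
\[
\Pr\{B|\log(\hat\beta_n/\beta)|\ge t\}\le2e^{-\kappa nt},\qquad t\ge\log2.
\]
Also $|\log\{h(\hat\beta_n)/h\}|\le B|\log(\hat\beta_n/\beta)|$. Now $M=n$ forces $h(\hat\beta_n)\le2n$, and $M>n\ge m$ forces $h(\hat\beta_n)>n$. Hence
\[
\Pr(M=n)\le2(2n/h)^{\kappa n}\quad(n\le h/4),\qquad\Pr(M>n)\le2^{1-\kappa n}\quad(n\ge\max\{m,2h\}).
\]
As $N\le M+\sqrt M+B+1$, both stopping times have exponential tails, and $\|N\|_k=O(h)$ for each $k$. Let
\[
G=\Big\{h/4<M\le2h+1,\ \ \max_{n\le3h}|U_n|\le h^{3/5},\ \ \max_{n\le3h}|U_n-U_{n-1}|\le h^{1/4}\Big\}.
\]
Since $n\log(2n/h)$ is convex in $n$, the first tail bound is largest at an endpoint of $[m_0,h/4]$. Using \eqref{max} and Markov's inequality for the other conditions, we get $\Pr(G^c)=O(h^{1-\kappa m_0})$.

Let $Y=\sup_{n\ge m_0}\max(\hat\beta_n/\beta,\beta/\hat\beta_n)$. Then $\Pr(\log Y>t)\le Ce^{-\kappa m_0t}$ for $t\ge1$. Moreover $|T-g|\le C|a|Y^{B+2}$, and $|U_\tau|\le\alpha NY$ for $\tau=M,N$. So each variable whose mean is computed below, including its normalizing power of $\nu$, is at most $C\{(h+N)Y(1+|Z|)\}^L$ in absolute value, with $L=L(B)$. Take $\kappa m_0>4L+5$. By H\"older's inequality, $G^c$ then contributes $O(h^{-1})$ to each such mean. We write $O_*(r)$ for a variable whose restriction to $G$ has $L^k$ norm $O(r)$ for every $k$.

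\emph{Step 2: the stopping times.} On $G$ we have $M>m$ and $N\le3h$. The variables $y_{M-1},y_M,y_N$ are $O(h^{-2/5})$ there, and $y_M-y_{M-1}=O(h^{-3/4})$. Comparing the stopping condition at $M-1$ and at $M$ gives
\[
M+\sqrt M=h(\hat\beta_M)+O(h^{1/4}).
\]
Thus on $G$ the maximum in \eqref{rule} equals its second argument. Write that argument as $h(\hat\beta_M)+d(\hat\beta_M)+\eta$, so that $|\eta|\le1$ and $\E[\eta\mid M,S_M]=0$. By \eqref{max}, $y_M$ and $y_N$ are $O_*(h^{-1/2})$. Taylor's theorem now yields
\begin{equation}\label{Delta}
\begin{split}
\Delta_M&=\rho y_M-h^{-1/2}+O_*(h^{-3/4}),\\
\Delta_N&=\rho y_M+\sigma y_M^2+(d+\eta)/h+O_*(\varepsilon/h).
\end{split}
\end{equation}
For $\tau=M,N$ we have $|\tau-h|\le Ch^{3/5}$ on $G$, so \eqref{max} gives $U_\tau-U_{\lfloor h\rfloor}=O_*(h^{3/10})$. Therefore, up to errors $O_*(h^{-1/5})$,
\begin{equation}\label{Z}
U_\tau/\sqrt\nu=Z,\qquad\sqrt\nu\,y_\tau=Z,\qquad\sqrt\nu\,\Delta_M=\rho Z-\sqrt\alpha,\qquad\sqrt\nu\,\Delta_N=\rho Z.
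\end{equation}
The first four moments of $Z$ are $0,1,0,3$ up to $O(h^{-1/2})$.

\emph{Step 3: moments.} Let $\doteq$ denote equality up to $O(\varepsilon)$. Optional stopping, justified by the exponential tails, gives for $\tau=M,N$
\[
\E U_\tau=0,\qquad\E U_\tau^2=\alpha\E\tau,\qquad\E U_\tau^3=2\alpha\E\tau+3\alpha\E[\tau U_\tau].
\]
With \eqref{Z} we obtain
\begin{equation}\label{mom}
\E[\Delta_\tau U_\tau]\doteq\rho,\qquad\nu^{-1}\E U_\tau^3\doteq2+3\rho,\qquad\nu^{-1}\E[\Delta_\tau U_\tau^3]\doteq3\rho.
\end{equation}
Since $\nu y_\tau=U_\tau/(1+\Delta_\tau)$, it follows that $\nu\E y_\tau\doteq-\rho$. By \eqref{Delta},
\[
\mu:=\alpha(\E N-h)=\nu\E\Delta_N\doteq-\rho^2+\sigma+\alpha d,
\]
which is \eqref{EN}.

Let $Q=U_M^2-\alpha M$. Then $\E Q=\E[\eta Q]=0$ and $\E[y_M^2Q]\doteq2$. By \eqref{mom},
\[
\E[y_MQ]=\nu^{-1}\E[U_M^3/(1+\Delta_M)]\doteq2.
\]
Hence $\E[\Delta_NQ]\doteq2\rho+2\sigma$. Because $N$ is known at time $M$, the conditional mean of $U_N^2$ at that time is $Q+\alpha N$. So
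\[
\E[\Delta_NU_N^2]=\E[\Delta_NQ]+\nu\E\Delta_N+\nu\E\Delta_N^2\doteq2\rho+2\sigma+\mu+\rho^2.
\]
Put $x=y_N$. Expanding the powers of $(1+\Delta_N)^{-1}$, we find
\begin{align*}
\nu^2\E x^2&\doteq\E[U_N^2(1-2\Delta_N+3\Delta_N^2)]\doteq\nu-\mu+7\rho^2-4\rho-4\sigma,\\
\nu^2\E x^3&\doteq\nu^{-1}\E[U_N^3(1-3\Delta_N)]\doteq2-6\rho,\qquad\nu^2\E x^4\doteq3.
\end{align*}

\emph{Step 4: the estimator.} By Taylor's theorem,
\[
\frac{T-g}{a}=x+\frac p2x^2+\frac q6x^3+\frac{w+\{\D w+(1+p)w\}x-w\Delta_N}{\nu}+O_*(\varepsilon h^{-3/2}).
\]
This gives \eqref{bias} and the sixth moment bound. Squaring gives
\begin{align*}
\frac{\nu^2R_\beta}{a^2}\doteq{}&\nu^2\E\Big[x^2+px^3+\Big(\frac{p^2}4+\frac q3\Big)x^4\Big]\\
&+w^2+w(p-2\rho)+2\{\D w+(1+p-\rho)w\}\doteq\nu-\mu+\Psi,
\end{align*}
which is \eqref{risk}.
\end{proof}

To obtain the bias $bu$, we use
\[
w_u=\theta+2+\tfrac32p,\qquad d_u=c_u+(\rho_0^2-\sigma_0)/\alpha.
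\]
At $(\rho,\sigma)=(\rho_0,\sigma_0)$ one has $\Psi=16+22p+\frac{51}4p^2-3q+w^2+2\D w-(6+5p)w$. Substituting $w_u$ and using \eqref{cu}, we get
\begin{equation}\label{alg}
\Psi=\alpha c_u\quad\text{and}\quad w-\rho+p/2=\theta\qquad\text{when }(\rho,\sigma,w)=(\rho_0,\sigma_0,w_u).
\end{equation}

\begin{theorem}\label{uniform}
Let $g\in C^4$ with $g'\ne0$, let $u\in C^2$, and suppose that $\D^ip$ and $\D^i(au)$ are bounded for $i=0,1,2$. There are constants $m,K,C$, depending only on $\alpha$ and these bounds, with the following property. For
\[
h=n^*+K(1+n^*/K)^{-1/5},
\]
the procedure $\mathcal P(m,h,d_u,w_u)$ satisfies, for all $b>0$ and all $\beta>0$,
\[
b\{1-C(1+n^*)^{-6/5}\}\le R_\beta\le b,\qquad|\E_\beta N-n^*-c_u|\le C(1+n^*)^{-1/5}.
\]
In particular $\sup_{b,\beta}(\E_\beta N-n^*)<\infty$. If $u=0$, both bounds on $R_\beta$ also hold for $\V_\beta[T]$.
\end{theorem}

\begin{proof}
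Put $\delta=h-n^*=K^{6/5}(K+n^*)^{-1/5}$. Convexity gives $h\ge K+\frac45n^*$. For $i\le3$ we have $|\D^in^*|\le Cn^*$, and hence $|\D^i\delta|\le C\delta$, with $C$ free of $b$ and $K$. So the hypotheses of Lemma \ref{expand} hold with $B$ and $\omega(t)=Ct$ free of $b$ and $K$. Moreover $\rho-\rho_0$ and $\sigma-\sigma_0$ are $O(\delta/h)$.

Take $m=m_0$ and $K\ge4m_0$, so that the lemma applies at every $\beta$. Both $\delta/h$ and $h^{-1/5}$ are $O(\delta/K)$. Thus \eqref{EN}, \eqref{risk} and \eqref{alg} give
\[
\E N=h+c_u+O(\delta/K),\qquad\frac{R_\beta}{b}=\frac{h-\delta}{h^2}\{h+O(\delta/K)\},
\]
with constants free of $K$. Fix $K$ so large that both remainders are at most $\delta$ in absolute value. Then $|\E N-n^*-c_u|\le2\delta$ and
\[
1-\frac{2\delta}h\le\frac{R_\beta}b\le\frac{(h-\delta)(h+\delta)}{h^2}\le1.
\]
If $u=0$, then \eqref{bias} shows that the squared bias is $O(b\delta/h)$.
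\end{proof}

\subsection{The exact condition on the function}

Put $\Lambda(\beta)=\log\beta+1/\beta$, so that $\Lambda\ge1$ and $1/\beta\le2\Lambda$. Consider the condition
\begin{equation}\label{G}
|g(\beta)|\le e^{A\Lambda(\beta)}=\beta^Ae^{A/\beta}\quad\text{for some }A>0\text{ and all }\beta>0.
\end{equation}
Integrating twice shows that the condition of Hu et al.\ (2023) implies \eqref{G}.

Let $I_j=[e^{-j},e^j]$. Uniformly in $t\in I_j$, the ratio $H(t/s)/\Lambda(s)$ tends to $t$ as $s\to0$ and to $1$ as $s\to\infty$. By continuity there is a $\kappa_j>0$ such that
\begin{equation}\label{far}
H(t/s)\ge\kappa_j\Lambda(s),\qquad t\in I_j,\ s\notin I_{j+1}.
\end{equation}
We first construct an accurate but wasteful procedure, to be held in reserve.

\begin{lemma}\label{safe}
Let $g\in C^1$ satisfy \eqref{G}. For each $0<\epsilon\le1$ there is an $\epsilon$-accurate procedure whose expected sample size is at most $C_j\epsilon^{-3/2}$ on $I_{j-1}$, for every $j\ge2$.
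\end{lemma}

\begin{proof}
Stop at the first $n$ for which
\begin{equation}\label{saferule}
\{g(\hat\beta_n)-g(s)\}^2\le\frac\epsilon6\Big(1+n^{-2}e^{n\alpha H(\hat\beta_n/s)/2}\Big)\quad\text{for all }s>0,
\end{equation}
and report $g(\hat\beta_n)$. We claim that \eqref{saferule} holds if $\hat\beta_n\in I_j$ and $n\ge C_j'\epsilon^{-3/2}$, with $C_j'$ large. Note that then $\epsilon\ge1/n$. There are three cases.
\begin{enumerate}
\item[(a)] If $s\in I_{j+1}$ and $|\log(\hat\beta_n/s)|\le n^{-1/3}$, the left side is $O(n^{-2/3})$, and so at most $\epsilon/6$.
\item[(b)] For the other $s\in I_{j+1}$, the left side is bounded, while the exponent is at least a positive multiple of $n^{1/3}$.
\item[(c)] If $s\notin I_{j+1}$, the left side is $O(e^{2A\Lambda(s)})$, while the exponent is at least $n\alpha\kappa_j\Lambda(s)/2$.
\end{enumerate}
This proves the claim. For $\beta\in I_{j-1}$, \eqref{chern} bounds $\sum_n\Pr(\hat\beta_n\notin I_j)$ by a constant, which gives the sample size bound.

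By \eqref{chern} again, $\E e^{n\alpha H(\hat\beta_n/\beta)/2}\le3$. Taking $s=\beta$ in \eqref{saferule}, we obtain $R_\beta\le(\epsilon/6)(1+3\sum_nn^{-2})\le\epsilon$.
\end{proof}

The reserve procedure turns accuracy on a compact set into accuracy everywhere. Put $m_b=\lceil b^{-1/2}\rceil$.

\begin{lemma}\label{glue}
Let $g\in C^1$ satisfy \eqref{G}, and fix $j\ge2$. Suppose that for all small $b$ a procedure has $N\ge m_b$ and $|T|\le L_j$, where $L_j$ is free of $b$. Suppose also that $R_\beta\le b-b^3$ and $\E_\beta N^2=O(b^{-2})$ uniformly on $I_{j+1}$. Then for all small $b$ it can be modified into a $b$-accurate procedure, changing its expected sample size, bias and risk by $O(b^3)$ uniformly on $I_{j-1}$.
\end{lemma}

\begin{proof}
If $\hat\beta_{m_b}\in I_j$, continue with the given procedure. Otherwise apply Lemma \ref{safe} with $\epsilon=b^3$ to fresh observations. For $\beta\in I_{j+1}$ the risk is at most $(b-b^3)+b^3$. For $\beta\notin I_{j+1}$, by \eqref{chern} and \eqref{far}, it is at most
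\[
b^3+2(L_j+e^{A\Lambda(\beta)})^2e^{-m_b\alpha\kappa_j\Lambda(\beta)}.
\]
Since $\Lambda\ge1$, this is below $b$ for all such $\beta$ once $b$ is small. On $I_{j-1}$ the probability of switching is exponentially small in $m_b$. The last assertion follows from this, Lemma \ref{safe} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{exist}
For $g\in C^1(0,\infty)$, not necessarily monotone, the following are equivalent.
\begin{enumerate}
\item[(i)] Some procedure has $\sup_\beta R_\beta<\infty$.
\item[(ii)] Condition \eqref{G} holds.
\item[(iii)] There are $b$-accurate procedures, one for each $b>0$, such that $b\,\E_\beta N\to v(\beta)$ locally uniformly as $b\to0$.
\end{enumerate}
In (iii), $\E_\beta[N/n^*]\to1$ wherever $g'(\beta)\ne0$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i), and choose $n$ and $L$ such that $F=\{N=n,\ S_n\le L,\ |T|\le L\}$ has probability $\pi_0>0$ at $\beta=1$. The likelihood ratio gives $\Pr_\beta(F)\ge\pi_0\beta^{-n\alpha}e^{-L/\beta}$. Hence
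\[
(|g(\beta)|-L)_+^2\le\pi_0^{-1}\beta^{n\alpha}e^{L/\beta}\sup_sR_s,
\]
which implies (ii).

Assume (ii) and fix $j\ge2$. Let $\tilde\beta$ be the point of $I_{j+2}$ nearest to $\hat\beta_{m_b}$. Take $n=\lceil\{v(\tilde\beta)+1/j\}/b\rceil$ further observations, project their MLE onto $I_{j+2}$, and apply $g$ to obtain $T$. On $I_{j+2}$, $g$ is Lipschitz and $g'$ is uniformly continuous. Also $n\ge1/(jb)$. So the conditional risk given the pilot sample is $\{v+o(1)\}/n$, uniformly in the pilot sample and in $\beta\in I_{j+1}$. Uniformly on $I_{j+1}$, therefore,
\[
R_\beta/b\to v/(v+1/j)<1,\qquad b\,\E_\beta N\to v+1/j,
\]
and Lemma \ref{glue} applies.

Choose $1>b_2>b_3>\cdots\to0$ so that, for $b\le b_j$, the $j$th modified procedure is $b$-accurate and $|b\,\E_\beta N-v|\le2/j$ on $I_{j-1}$. Use that procedure when $b_{j+1}<b\le b_j$. For $b>b_2$, use Lemma \ref{safe} with $\epsilon=b_2$. This proves (iii).
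\end{proof}

For example, $e^{1/\beta}$ can be estimated with bounded risk, whereas $e^\beta$ cannot.

\subsection{Second-order optimality}

From now on $g'$ does not vanish. Let $\Omega=g((0,\infty))$. Integrals over $\Omega$ are taken with respect to $\lambda=g(\beta)$, and primes on functions of $\lambda$ denote derivatives in $\lambda$. A family of $b$-accurate procedures, one for each $b>0$, has \emph{excess} $c$ if $\E_\beta N-n^*\to c(\beta)$ locally uniformly as $b\to0$. A continuous function $c$ is \emph{attainable} if some such family has excess $c$.

The lower bound comes from evaluating the remainder in the van Trees inequality; see Gill and Levit (1995) for that inequality. Bayes arguments were used for sequential regret bounds by Alvo (1977) and Tahir (1989).

\begin{theorem}\label{lower}
Let $g\in C^2$ with $g'\ne0$. For every family of $b$-accurate procedures and every $\phi\in C_c^\infty(\Omega)$,
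\begin{equation}\label{LB}
\liminf_{b\to0}\int_\Omega\frac{\E_\beta N-n^*-c_0}{v}\,\phi^2\ge-4\int_\Omega\phi'^2.
\end{equation}
If the family has a continuous excess $c$, and its bias is $bu+o(b)$ locally uniformly with $u\in C^1$, then $c\ge c_u$ everywhere.
\end{theorem}

\begin{proof}
Normalize $\int\phi^2=1$, give $\lambda$ the prior density $\phi^2$, and let $\E$ refer to the joint law. We may restrict attention to those $b$ for which $\E N<\infty$. With $\mathcal L_n$ denoting the likelihood, put
\[
\Sigma_n=\frac{\partial}{\partial\lambda}\log(\phi^2\mathcal L_n)=\frac{U_n}a+\frac{2\phi'}\phi,\qquad W=\frac{T-\lambda}b-\Sigma_N.
\]
On $\{N=n\}$ the posterior density is proportional to $\phi^2\mathcal L_n$. Integration by parts thus gives $\E[(T-\lambda)\Sigma_N]=1$. Wald's identities give $\E\Sigma_N^2=\int\phi^2\,\E_\beta N/v+4\int\phi'^2$. Since $\E(T-\lambda)^2\le b$ and $n^*/v=1/b$,
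\begin{equation}\label{W}
\int\frac{\E_\beta N-n^*}v\,\phi^2+4\int\phi'^2\ \ge\ \E W^2\ \ge\ \E\Phi_b(N),
\end{equation}
where $\Phi_b(n)$ is the posterior variance of $\lambda/b+\Sigma_n$ given $X_1,\dots,X_n$. Let $\beta_0$ be the scale drawn from the prior. By Fatou's lemma, \eqref{LB} follows once we show that, almost surely,
\begin{equation}\label{claim}
\liminf_{b\to0}\ \inf_{n\ge1}\Phi_b(n)\ge c_0(\beta_0)/v(\beta_0).
\end{equation}

Fix an outcome with $\phi(g(\beta_0))\ne0$ and $\hat\beta_n\to\beta_0$. For fixed $n$, the posterior variance of $\lambda$ is positive and that of $\Sigma_n$ is finite, so $\Phi_b(n)\to\infty$. It remains to consider sequences along which $b\to0$, $n\to\infty$ and $s=n\alpha b$ has a limit $s_0\in[0,\infty]$.

The posterior density of $r=\hat\beta_n/\beta$ is proportional to $r^{n\alpha-1}e^{-n\alpha r}\chi(\hat\beta_n/r)$. Here $\chi=|a|\,(\phi\circ g)^2$ is bounded and continuous, and $\chi(\beta_0)>0$. By Stirling's formula and bounded convergence, the posterior density $\pi_n$ of $z=\sqrt{n\alpha}(r-1)$ converges pointwise to the standard normal density. Apply Fatou's lemma to
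\[
\V_{\pi_n}[f]=\tfrac12\iint\{f(z)-f(z')\}^2\pi_n(z)\pi_n(z')\,dz\,dz'.
\]
It shows that if $f_n\to f$ pointwise, then $\liminf\V_{\pi_n}[f_n]$ is at least the variance of $f$ under the standard normal law.

Let $f_n(z)$ be $\lambda/b+\Sigma_n$ minus its value at $z=0$. Write $\hat a=a(\hat\beta_n)$ and $\hat p=p(\hat\beta_n)$. As $U_n=n\alpha(r-1)$, Taylor's theorem gives, for each fixed $z$,
\[
f_n(z)=A_1z+A_2z^2+o(1+1/s),
\]
where
\[
A_1=\sqrt{n\alpha}\Big(\frac1{\hat a}-\frac{\hat a}s\Big),\qquad A_2=\frac{\hat a(1+\hat p/2)}s+\frac{1+\hat p}{\hat a}.
\]
If $s_0\ne a(\beta_0)^2$, then $|A_1|/(1+1/s)\to\infty$. So $f_n/A_1\to z$, and $\Phi_b(n)\to\infty$. The same holds if $s_0=a(\beta_0)^2$ and $|A_1|\to\infty$. In the remaining case, pass to a subsequence along which $A_1$ has a finite limit. Then $A_2\to(4+3p)/(2a)$, evaluated at $\beta_0$. Under the normal law $z$ and $z^2$ are uncorrelated and $z^2$ has variance $2$. Hence $\liminf\Phi_b(n)\ge(4+3p)^2/(2a^2)=c_0/v$. This proves \eqref{claim}.

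For the last assertion, \eqref{W} shows that $\E W^2$ and $\E\Phi_b(N)$ stay bounded. Since $\Phi_b(n)\to\infty$ for each fixed $n$, we have $N\to\infty$ and $\hat\beta_N\to\beta$ in probability. For bounded continuous $f$ we still have $\E\{W-f(\hat\beta_N)\}^2\ge\E\Phi_b(N)$, and $f(\hat\beta_N)-f(\beta)\to0$ in $L^2$. Also $\E[W\mid\lambda]=u-2\phi'/\phi+o(1)$ uniformly. Hence
\[
\int\frac{c-c_0}v\,\phi^2+4\int\phi'^2\ge\int\{2f(u-2\phi'/\phi)-f^2\}\phi^2.
\]
Let $f$ approach $u-2\phi'/\phi$ in $L^2(\phi^2)$. The right side tends to
\[
\int(u\phi-2\phi')^2=\int\Big(u^2+2\frac{du}{d\lambda}\Big)\phi^2+4\int\phi'^2.
\]
Thus $\int(c-c_u)\phi^2/v\ge0$ for every $\phi$, and so $c\ge c_u$.
\end{proof}

The bound \eqref{LB} turns out to be the only restriction. The differential operator and the integral test below are familiar from fixed-sample theory, where they govern second-order minimaxity (Levit, 1980; Bickel, 1981) and second-order admissibility (Ghosh and Sinha, 1981).

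\begin{theorem}\label{char}
Let $g\in C^3$ satisfy $g'\ne0$ and \eqref{G}. For a continuous function $c$, the following are equivalent.
\begin{enumerate}
\item[(i)] $c$ is attainable.
\item[(ii)] $\int_\Omega\{4\phi'^2+(c-c_0)\phi^2/v\}\ge0$ for all $\phi\in C_c^\infty(\Omega)$.
\item[(iii)] $c=c_0+4v\psi''/\psi$ for some positive $\psi\in C^2(\Omega)$; that is, $c=c_u$ with $u=2(\psi'/\psi)\circ g$.
\end{enumerate}
In this case the procedures can be chosen so that $R_\beta\le b$ for all $b$ and $\beta$ and, locally uniformly as $b\to0$,
\begin{equation}\label{final}
\E_\beta N=n^*+c_u+o(1),\qquad\E_\beta T=g+bu+o(b),\qquad\V_\beta[T]=b-b^2u^2+o(b^2).
\end{equation}
Moreover, $c$ is minimal, meaning that no other attainable function is everywhere at most $c$, if and only if $\int\psi^{-2}$ diverges at both ends of $\Omega$.
\end{theorem}

\begin{proof}
Theorem \ref{lower} shows that (i) implies (ii).

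The step from (ii) to (iii) is the classical disconjugacy argument. By approximation, (ii) extends to compactly supported Lipschitz $\phi$. Suppose a nonzero solution of $4\psi''=(c-c_0)\psi/v$ had two zeros. Its restriction to the interval between them, extended by zero, would make the integral in (ii) vanish. It would then be a minimizer, hence a weak solution on $\Omega$, hence $C^1$. This is impossible because the zeros are simple.

Now take $\lambda_k\downarrow\inf\Omega$, and solutions $\psi_k$ that vanish at $\lambda_k$ and are positive to its right. Normalize them by $\psi_k^2+\psi_k'^2=1$ at a fixed point. A subsequence converges to a nonzero nonnegative solution. That solution is positive by uniqueness for the initial value problem. This gives (iii).

Assume (iii) and fix $j\ge2$. Let $\zeta\in C_c^\infty(0,\infty)$ equal $1$ on $I_{j+2}$. Let $g_j$ agree with $g$ on $I_{j+2}$ and satisfy $\beta g_j''/g_j'=\zeta p$. Consider $\mathcal P(m_b,n^*,d_u+1/j,w_u)$, with every ingredient computed from $(g_j,\zeta u)$ in place of $(g,u)$. The functions required to be bounded in Lemma \ref{expand} are then continuous, free of $b$, and constant outside a compact set. The lemma and \eqref{alg} give, uniformly on $I_{j+1}$,
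\[
\E_\beta N=n^*+c_u+\frac1j+o(1),\qquad\E_\beta T=g+b\{u+o(1)\},\qquad R_\beta=b-\frac{b^2}{v}\Big\{\frac1j+o(1)\Big\}.
\]
Step 1 of its proof gives $\E_\beta N^2=O(b^{-2})$. Truncate $T$ at $\pm(1+\max_{I_{j+1}}|g|)$. By the sixth moment bound, this changes the bias and the risk by $O(b^3)$. Lemma \ref{glue} now applies.

Choose $b_j\downarrow0$ so that, for $b\le b_j$, the $j$th modified procedure is $b$-accurate and the three $o(1)$ terms are at most $1/j$ in absolute value on $I_{j-1}$. Combine these procedures as in the proof of Theorem \ref{exist}. This proves \eqref{final} and (i).

It remains to treat minimality. Let $\ell$ be an antiderivative of $\psi^{-2}$, and suppose it is unbounded at both ends of $\Omega$. Then $\zeta_k=(1-|\ell|/k)_+$ has compact support. If $\tilde c\le c$ is attainable, apply (ii) for $\tilde c$ with $\phi=\psi\zeta_k$. Integration by parts gives
\[
\int\frac{c-\tilde c}{v}\,\psi^2\zeta_k^2\le4\int\psi^2\zeta_k'^2=\frac8k.
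\]
Letting $k\to\infty$ shows that $\tilde c=c$. If instead the integral converges at one end, there is a positive $\ell$ with $\ell'=\pm\psi^{-2}$. Then $\tilde\psi=\psi\sqrt\ell$ satisfies $\tilde\psi''/\tilde\psi=\psi''/\psi-1/(4\psi^4\ell^2)$, which yields a strictly smaller attainable function.
\end{proof}

\section{Illustrations}\label{Illu}

Three of our four illustrations are powers of $\beta$. For these, scale invariance gives optimality at every fixed $b$.

\begin{corollary}\label{power}
Let $g$ be a positive multiple of $\beta^r$, $r\ne0$, and put $c^*=(7r^2+6r+1)/(2\alpha)$. With $m$ and $h$ as in Theorem \ref{uniform}, use \eqref{rule} with
\[
d=\frac{11r^2+8r+1}{2\alpha},\qquad T=g(\hat\beta_N)\Big\{1+\frac{r(5r+1)}{2\alpha N}\Big\}.
\]
This procedure is $b$-accurate, and $|\E_\beta N-n^*-c^*|\le C(1+n^*)^{-1/5}$ for all $b$ and $\beta$. Conversely, for each fixed $b$, every $b$-accurate procedure satisfies
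\[
\limsup_{n^*(\beta)\to\infty}(\E_\beta N-n^*)\ge c^*.
\]
\end{corollary}

\begin{proof}
Here $p=r-1$ and $\Omega=(0,\infty)$. Take $\psi=\sqrt\lambda$, so that $u=1/g$, $\theta=r$ and $c_u=c^*$. Theorem \ref{uniform} gives the first assertion. Since $\int d\lambda/\lambda$ diverges at both ends, $c^*$ is minimal.

Suppose a $b_0$-accurate procedure had its upper limit below some $\tilde c<c^*$. Apply it to $kX_1,kX_2,\dots$ and divide the estimate by $k^r$. The result is $b$-accurate for $b=b_0k^{-2r}$. Its value of $\E N-n^*$ at $\beta$ equals that of the original procedure at $k\beta$. As $b\to0$, this value is eventually below $\tilde c$ on each compact set. By Theorems \ref{lower} and \ref{char}, $\tilde c$ is then attainable, contradicting minimality.
\end{proof}

\subsection{Illustration 1: the mean}

For $g=\alpha\beta$ we have $n^*=\alpha\beta^2/b$, $d=10/\alpha$ and $T=\bar X_N\{1+3/(\alpha N)\}$. The optimal excess is $7/\alpha$. If the bias must be $o(b)$, it is $c_0=8/\alpha$.

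The result also covers a normal variance $\varsigma^2$ with unknown mean. The squared Helmert contrasts of $n+1$ normal observations are $n$ independent $\Gamma(1/2,2\varsigma^2)$ variables, a fact used by Zacks and Khan (2011) and Hu et al.\ (2023). Hence a mean squared error of at most $b$ can be guaranteed with
\[
2\varsigma^4/b+15+O\{(1+\varsigma^4/b)^{-1/5}\}
\]
normal observations on average.

\subsection{Illustration 2: the variance}

For $g=\alpha\beta^2$ we have $n^*=4\alpha\beta^4/b$, $d=61/(2\alpha)$ and $T=\alpha\hat\beta_N^2\{1+11/(\alpha N)\}$. The optimal excess is $41/(2\alpha)$, or $49/(2\alpha)$ if the bias must be $o(b)$. For $\alpha=2$, Hu et al.\ (2023) report that the rule \eqref{HAW} has excess about $-3.53$. The optimal constant is then $10.25$, so a guaranteed bound costs about fourteen more observations than that rule takes.

\subsection{Illustration 3: the rate}

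For $g=1/\beta$ we have $n^*=1/(\alpha\beta^2b)$, $d=2/\alpha$ and $T=\hat\beta_N^{-1}\{1+2/(\alpha N)\}$. The optimal excess is $1/\alpha$, or $2/\alpha$ if the bias must be $o(b)$. For this illustration and the next, Hu et al.\ (2023) examined second-order behavior by simulation only.

\subsection{Illustration 4: a survival probability}

Let $g(\beta)=\Pr(X>t_0)$ with $t_0>0$, and put $z=t_0/\beta$. Then $\Omega=(0,1)$, $a=z^\alpha e^{-z}/\Gamma(\alpha)$ and $1+p=z-\alpha$. Theorem \ref{char} with $\psi=\sin\pi\lambda$ gives the minimal attainable excess
\[
c=\frac{(1+3z-3\alpha)^2}{2\alpha}-\frac{4\pi^2z^{2\alpha}e^{-2z}}{\alpha\Gamma(\alpha)^2}.
\]
At $\alpha=\beta=2$ and $t_0=3$ this is about $-4.91$. A guaranteed bound is therefore compatible with sampling fewer than $n^*$ observations at some parameter values.

In this example $p$ is unbounded, and the behavior near $\beta=0$ has two consequences.

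\begin{proposition}\label{counter}
Let $g(\beta)=\Pr(X>t_0)$.
\begin{enumerate}
\item[(a)] For the rule \eqref{HAW} with any fixed $m$, and for any $\beta$, $\V_\beta[g(\hat\beta_N)]/b\to\infty$ as $b\to0$.
\item[(b)] For every family of $b$-accurate procedures, $\sup_\beta(\E_\beta N-n^*)\to\infty$ as $b\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $v(s)\le C_1e^{-t_0/s}$ for all $s>0$. On the event $\{\hat\beta_m\le t_0/\log(C_1/b)\}$ the rule stops at $m$, and for small $b$ the estimate is below $g(\beta)/3$. This event has probability at least a positive multiple of $\{\log(1/b)\}^{-m\alpha}$. On the other hand $N\to\infty$ almost surely, so the estimate exceeds $2g(\beta)/3$ with probability tending to one. Hence the variance is at least a positive multiple of $\{\log(1/b)\}^{-m\alpha}$.

(b) Otherwise \eqref{LB} would give condition (ii) of Theorem \ref{char} for a constant $c$. As $\lambda\to0$ we have $a\sim z\lambda$, and so $(c_0-c)/v\sim9/(2\lambda^2)$. It would follow that $\int\phi'^2\ge\int\phi^2/\lambda^2$ for all $\phi$ supported near $0$, and by scaling for all $\phi\in C_c^\infty(0,\infty)$. This contradicts the sharpness of the constant $1/4$ in Hardy's inequality.
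\end{proof}

Part (a) shows that Theorem 2.2 of Hu et al.\ (2023) does not hold for this $g$ with a fixed pilot size. The responsible event is very rare when $m\alpha=40$, the value in their simulations. Part (b) shows that the uniform bound on the excess in Theorem \ref{uniform} cannot extend to all functions covered by Theorem \ref{char}.

\section{Conclusions}\label{Conc}

A continuously differentiable function of the gamma scale can be estimated with a guaranteed mean squared error exactly when it satisfies \eqref{G}. For $g\in C^3$ with $g'\ne0$ and bias $o(b)$, the guarantee costs
\[
\frac{1}{2\alpha}\Big(4+\frac{3\beta g''(\beta)}{g'(\beta)}\Big)^2+o(1)
\]
observations beyond $n^*$, and no smaller continuous excess is possible. Theorem \ref{char} describes how much can be saved by allowing a bias. For powers of $\beta$, the single rule \eqref{rule} attains the optimal constant with an error bound valid for all $b$ and $\beta$.

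The results are theoretical. We have proved that the constants $m$ and $K$ and the thresholds $b_j$ exist, but we have not evaluated them numerically, and we do not claim that the exponent $1/5$ is sharp. Finding the smallest valid $m$ and $K$, and allowing an unknown shape, are natural next problems.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alvo, M. (1977). Bayesian sequential estimation. \emph{Ann. Statist.} 5, 955--968.

Aras, G. and Woodroofe, M. (1993). Asymptotic expansions for the moments of a randomly stopped average. \emph{Ann. Statist.} 21, 503--519.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.

Birnbaum, A. and Healy, W. C. (1960). Estimates with prescribed variance based on two-stage sampling. \emph{Ann. Math. Statist.} 31, 662--676.

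Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Ann. Statist.} 9, 1334--1338.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Hall, P. (1983). Sequential estimation saving sampling operations. \emph{J. Roy. Statist. Soc. B} 45, 219--223.

Hu, J., Alanazi, I. and Wang, Z. (2023). Estimating a function of the scale parameter in a gamma distribution with bounded variance. arXiv:2310.18858.

Isogai, E. and Uno, C. (1995). On the sequential point estimation of the mean of a gamma distribution. \emph{Statist. Probab. Lett.} 22, 287--293.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.

Mahmoudi, E. and Roughani, G. (2015). Bounded risk estimation of the scale parameter of a gamma distribution in a two-stage sampling procedure. \emph{Sequential Anal.} 34, 25--38.

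Mahmoudi, E., Roughani, G. and Khalifeh, A. (2019). Bounded risk estimation of the gamma scale parameter in a purely sequential sampling procedure. \emph{J. Stat. Theory Appl.} 18, 222--235.

Mukhopadhyay, N. and Pepe, W. (2006). Exact bounded risk estimation when the terminal sample size and estimator are dependent: the exponential case. \emph{Sequential Anal.} 25, 85--101.

Okamoto, I., Amari, S. and Takeuchi, K. (1991). Asymptotic theory of sequential estimation: differential geometrical approach. \emph{Ann. Statist.} 19, 961--981.

Simons, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. \emph{Ann. Math. Statist.} 39, 1946--1952.

Tahir, M. (1989). An asymptotic lower bound for the local minimax regret in sequential point estimation. \emph{Ann. Statist.} 17, 1335--1346.

Uno, C., Isogai, E. and Lim, D. L. (2004). Sequential point estimation of a function of the exponential scale parameter. \emph{Austrian J. Statist.} 33, 281--291.

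Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \emph{Ann. Statist.} 5, 984--995.

Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \emph{Ann. Statist.} 13, 676--688.

Zacks, S. and Khan, R. A. (2011). Two-stage and sequential estimation of the scale parameter of a gamma distribution with fixed-width intervals. \emph{Sequential Anal.} 30, 297--307.

\endgroup
\end{document}
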